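# Least-biased estimation of concentration in the Fisher–von Mises–Langevin distribution and a conservation law for bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** The concentration $\kappa$ of the Fisher–von Mises–Langevin distribution on $\mathbb S^{n-1}$ has no unbiased estimator, and the standard corrections leave a bias that is polynomial in the sample size $N$. Let $\psi(\kappa)$ be the Kullback–Leibler divergence of the uniform distribution from the true one. For $(N-1)(n-1)>4$ we give an explicit estimator whose bias is at most $3\sqrt{n/N}\,e^{-N\psi(\kappa)}$ for every $\kappa$. Any estimator with a different bias function has exponentially larger bias along a sequence $\kappa\to\infty$. We also prove a conservation law: to leading order, no estimator with subexponential second moment under uniformity exceeds the exponent $\psi$ on a weighted average over $\kappa$. A nonnegative truncation of our estimator attains both this exponent and the Cramér–Rao bound as the signal-to-noise ratio grows, uniformly in the dimension, so that $N\ll n$ is allowed. In fixed dimension, we also obtain efficient estimators with exponentially small bias for simple eigenvalues of Bingham and Gaussian parameter matrices.

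**Key words.** Fisher–von Mises–Langevin, directional statistics, bias, Cramér–Rao bound, eigenvalue estimation

**MSC codes.** 62F10, 62F12, 62H11

## 1. Introduction

Samples of unit vectors occur in palaeomagnetism, attitude estimation and text embeddings, in dimensions $n$ ranging from two to several hundred. The standard model for them is the Fisher–von Mises–Langevin (FvML) distribution [9], which has a mean direction $\mu$ and a concentration $\kappa$. The maximum likelihood estimator (MLE) overestimates $\kappa$, and a long line of work removes the leading terms of its bias [3, 16, 22, 25].

Jabbar, Jiang and Popov [11] proved that this work cannot be completed: $\kappa$ has no unbiased estimator for any $n$ or $N$. They therefore turned to the intensity $\kappa^2$. They named the undersampled case $N\ll n$ as their motivation, and they asked about the Cramér–Rao bound and about models for axes and poses. Their theorem leaves the practical question open: how small can the bias of an estimator of $\kappa$ be, and does making it small cost any accuracy?

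General results show that, when no unbiased estimator exists, sending the bias to zero everywhere sends the variance to infinity [8, 15]; see [7] for quantitative trade-offs. They do not identify how small the bias can be at a given $\kappa>0$ when the variance is of ordinary size.

We show that the answer is governed by
$$\psi(\kappa)=\mathrm{KL}\big(\text{uniform}\,\big\|\,\mathrm{FvML}(\mu,\kappa)\big).$$

1. For $(N-1)(n-1)>4$, an explicit estimator has bias at most $3\sqrt{n/N}\,e^{-N\psi(\kappa)}$. Its bias function is the only one that decays this fast as $\kappa\to\infty$. This is the sense in which we call it *least-biased* (Corollary 4.2).
2. For any estimator with subexponential second moment under uniformity, a gain over the exponent $\psi$ at some concentrations must be repaid at others (Theorem 3.3).
3. Let $\Lambda$ be $N$ times the squared population mean resultant length. Once $\Lambda$ exceeds an absolute constant, a truncation of the least-biased estimator attains the exponent $\psi$ and the Cramér–Rao bound up to relative errors $C\Lambda^{-1/2}$. The constant $C$ does not depend on $n$, $N$ or $\kappa$ (Theorem 4.4).

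Thus, away from uniformity, **the concentration can be estimated efficiently with exponentially small bias, at an exponent that cannot be raised on average**.

The phenomenon extends to eigenvalues in fixed dimension, with matrices having a repeated eigenvalue in the role of the uniform distribution (Theorem 5.1). For example, if a Gaussian covariance matrix has leading eigenvalues $\lambda_1>\lambda_2$, then $\lambda_1$ has an efficient estimator with bias at most
$$\Big(\frac{2\sqrt{\lambda_1\lambda_2}}{\lambda_1+\lambda_2}\Big)^{N}e^{o(N)}.\tag{1.1}$$
Lawley's correction [13] and iterated bootstrap corrections of fixed order [12] give polynomial bounds.

Section 2 collects background and some dimension-free inequalities. Section 3 proves the lower bounds, and Section 4 constructs the estimators. Section 5 treats matrix models, and Section 6 lists open questions.

## 2. Background

Throughout, $n\ge2$, $k=(n-1)/2$ and $\tau=\sqrt{n/N}$. Unless stated otherwise, $C$ is an absolute constant that may change from line to line, and $C_p$ depends only on $p$. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

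### 2.1. The Fisher–von Mises–Langevin distribution

The law $\mathrm{FvML}(\mu,\kappa)$ has density $e^{\kappa\mu\cdot x}/Z(\kappa)$ with respect to the uniform probability measure on $\mathbb S^{n-1}$, where
$$Z(z)=\sum_{m\ge0}\frac{(z^2/4)^m}{m!\,(n/2)_m}=c_n\int_{-1}^1e^{zt}(1-t^2)^{k-1}\,dt\tag{2.1}$$
and $(\cdot)_m$ is the rising factorial. The uniform law has mean zero, so $\psi=\log Z$.

For an i.i.d. sample put $T=\sum_{i=1}^NX_i$ and $R=|T|$. The statistic $T$ is sufficient and complete. With $\mathbb E_0$ denoting expectation under uniformity,
$$\mathbb E_{\mu,\kappa}\delta=Z(\kappa)^{-N}\,\mathbb E_0[\delta e^{\kappa\mu\cdot T}],\qquad \mathbb E_{\mu,\kappa}h(R)=Z(\kappa)^{-N}\,\mathbb E_0[h(R)Z(\kappa R)].\tag{2.2}$$
An *estimator* is any integrable real function $\delta$ of the sample. Its worst bias over directions and its *bias exponent* are
$$b_\delta(\kappa)=\sup_\mu|\mathbb E_{\mu,\kappa}\delta-\kappa|,\qquad \rho_\delta(\kappa)=\frac1N\log\frac{\tau}{b_\delta(\kappa)}.$$

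### 2.2. The functions $A$ and $Z$

Let $A=A_n=\psi'=I_{n/2}/I_{n/2-1}$, and define the signal-to-noise ratio $\Lambda(x)=NA(x)^2$. If $X\sim\mathrm{FvML}(\mu,x)$, then $\mathbb EX=A(x)\mu$, and $A'(x)$ and $A''(x)$ are the second and third central moments of $\mu\cdot X$. The function $A$ satisfies the Riccati equation
$$A'=1-A^2-2kA/x.\tag{2.3}$$

**Proposition 2.1 (Dimension-free bounds).** *Let $x\ge0$ and $y\in\mathbb R$.*

*(i)* $\displaystyle |Z(x+iy)|\le Z(x)\Big(1+\frac{y^2}{(n+x)^2}\Big)^{-k/2}$.

*(ii) The following inequalities hold:*
$$\frac{n}{4(n+x)^2}\le A'(x)\le\frac{2n}{(n+x)^2},\qquad \frac{x}{n+x}\le A(x)\le\frac{2x}{n+x},$$
$$1-A(x)\ge\frac{n}{4(n+x)},\qquad \frac{x^2}{2(n+x)}\le\psi(x)\le\min\Big(\frac{x^2}{2n},x\Big).$$

*(iii) If $X\sim\mathrm{FvML}(\mu,x)$ and $\xi=X-\mathbb EX$, then for $q\ge1$ and $v\in\mathbb R^n$,*
$$\|\mu\cdot\xi\|_q\le C_q\sqrt{A'(x)},\qquad \|v\cdot\xi\|_q\le C_q|v|/\sqrt{n+x}.$$
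*In particular $|A''|\le C(A')^{3/2}$.*

*Proof.* Property (i): assume $y\ge0$ and put $a=n+x$. Substituting $t=\tanh u$ in (2.1) gives $Z(z)=c_n\int_{\mathbb R}e^{z\tanh u}\cosh^{-2k}u\,du$. Shift the line of integration by $i\beta$, where $\tan2\beta=y/a$ and $0\le\beta<\pi/4$. With $W=1-t^2$ and $D=1-W\sin^2\beta$,
$$|\cosh(u+i\beta)|^2=D\cosh^2u,\qquad \tanh(u+i\beta)=\frac{t+iW\sin\beta\cos\beta}{D}.$$
Since $-\log D\le(1-D)/D$ and $xt+k\le a$, the shifted integrand has modulus at most
$$W^k\exp\Big(xt-\frac{\theta W}{D}\Big),\qquad \theta=y\sin\beta\cos\beta-a\sin^2\beta=\frac{\sqrt{a^2+y^2}-a}{2}.$$
As $D\le1$, it follows that $|Z(x+iy)|\le M(\theta):=c_n\int_{-1}^1e^{xt-\theta W}W^{k-1}dt$.

Integrating the derivative of $tW^ke^{xt-\theta W}$ gives, for every $\theta\ge0$,
$$2kM(\theta)=c_n\int_{-1}^1(n+xt+2\theta t^2)W^ke^{xt-\theta W}dt\le-(a+2\theta)M'(\theta).$$
Hence $M(\theta)\le Z(x)(1+2\theta/a)^{-k}$, which is (i).

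Property (ii): letting $y\to0$ in (i) gives $A'\ge k/(n+x)^2$, and $k\ge n/4$. Amos [1] proved that $A(x)\ge x/s$ with $s=k+\sqrt{x^2+(k+1)^2}$. Inserting this in (2.3) gives $A'\le n/s^2$, and $(n+x)/\sqrt2\le s\le n+x$. The bound $\psi\le x^2/(2n)$ follows from the series (2.1). The other bounds follow by integration, using $A(0)=0$ and $A(\infty)=1$.

Property (iii): the Hessian of $\eta\mapsto\psi(|\eta|)$ has eigenvalues $A'(|\eta|)$ and $A(|\eta|)/|\eta|$. Within distance $(n+x)/2$ of $x\mu$, these are at most $8n/(n+x)^2$ and $4/(n+x)$ respectively. So the cumulant generating function of $\mu\cdot\xi$ is at most $1$ at $\pm(n+x)/(2\sqrt n)$. For a unit vector $v$, that of $v\cdot\xi$ is at most $1$ at $\pm\sqrt{n+x}/2$. The moment bounds follow. $\square$

### 2.3. An inversion kernel

For $\operatorname{Re}u>0$, define, in terms of the Macdonald function $K_\nu$,
$$\mathcal K(u)=\frac{2^{2-n/2}}{\Gamma(n/2)}u^{n/2}K_{n/2-1}(u)=c_n'\,ue^{-u}\int_0^\infty e^{-s}s^{k-1}(s+2u)^{k-1}ds.\tag{2.4}$$
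The second form follows from [18, Eq. 10.32.8]. It gives $|\mathcal K(u)|\le C_n(1+|u|)^ke^{-\operatorname{Re}u}$, where for $n=2$ we use $|s+2u|\ge2|u|$.

By [18, Eq. 10.43.19], $\int_0^\infty u^{2m}\mathcal K(u)\,du=2\cdot4^mm!\,(n/2)_m$. Summing the series (2.1) for real $z$, and then continuing analytically, yields
$$\int_0^\infty\mathcal K(rz)Z(\kappa r)\,dr=\frac{2z}{z^2-\kappa^2},\qquad \operatorname{Re}z>\kappa\ge0.\tag{2.5}$$

### 2.4. Existing estimators for concentration

The MLE is $A^{-1}(R/N)$. Schou [22] maximized the marginal likelihood of $R$ instead. Best and Fisher [3] and Watamori [25] derived corrections from expansions in $1/N$. For $n=3$ and large $\kappa$, McFadden [16] recommended $(N-2)/(N-R)$.

We will use one of the estimators considered in [11] as a pilot:
$$U=\frac{R^2-N}{N(N-1)}=\binom N2^{-1}\sum_{i<j}X_i\cdot X_j,\qquad \tilde\kappa=A^{-1}\big(\sqrt{\max(U,0)}\big).\tag{2.6}$$
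The Cramér–Rao bound for $\kappa$ is $1/(NA'(\kappa))$, whether or not $\mu$ is known.

## 3. Impossibility of an everywhere smaller bias

We prove two obstructions, both valid for every $N\ge1$. The first shows that at most one bias function can decay like $Z(\kappa)^{-N}$.

**Theorem 3.1 (Rigidity).** *Let $\delta_1,\delta_2$ be estimators such that, for every $\mu$ and every $c>0$,*
$$\mathbb E_{\mu,\kappa}[\delta_1-\delta_2]=O\big(e^{c\kappa}Z(\kappa)^{-N}\big)\qquad(\kappa\to\infty).$$
*Then $\mathbb E[\delta_1\mid T]=\mathbb E[\delta_2\mid T]$ almost surely.*

*Proof.* Let $F(z)=\mathbb E_0[(\delta_1-\delta_2)e^{z\mu\cdot T}]$ and $M=\mathbb E_0|\delta_1-\delta_2|$. Then $F$ is entire and $|F(z)|\le Me^{N|\operatorname{Re}z|}$.

The function $e^{-cz}F(z)$ is bounded on the imaginary axis and, by (2.2), on the positive real axis. The Phragmén–Lindelöf principle, applied in two quadrants, shows that it is bounded on the right half-plane. It is therefore bounded there by $M$. Letting $c\to0$, and repeating the argument with $-\mu$, gives $|F|\le M$ on $\mathbb C$.

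So $F$ is constant. Since $\mu\cdot T$ has a density, the Riemann–Lebesgue lemma shows that $F=0$. This holds for every $\mu$, and completeness of $T$ finishes the proof. $\square$

The second obstruction limits what can be gained at moderate concentrations. It rests on a variant of Carleman's formula [14], and it resembles Bode's sensitivity integral in control theory [5].

**Lemma 3.2.** *Let $1<p<2$ and $0<\varepsilon<a$. Let $G$ be holomorphic near the disc $|z|\le4a$, with $|G(z_0)|\ge1$ for some $|z_0|\le\varepsilon$. Put $v=\log|G|$ and $\Omega(t)=\max_{|z|\le4t}v$. Then*
$$\int_\varepsilon^a\frac{v(s)}{s^{1+p}}\,ds\ge-\frac{C}{p-1}\left(\frac{\Omega(\varepsilon)}{\varepsilon^p}+\frac{\Omega(a)}{a^p}+\int_{\varepsilon\le|y|\le a}\frac{v^+(iy)}{|y|^{1+p}}\,dy\right).$$

*Proof.* Define $V(re^{i\alpha})=r^{-p}\sin\big(p(\pi/2-|\alpha|)\big)$ for $|\alpha|\le\pi/2$, and $V=0$ on the left half-plane. Away from the origin $V$ is continuous and nonnegative, and it is harmonic off three rays. Its distributional Laplacian has linear density $2p|\cos(p\pi/2)|\,r^{-1-p}$ on the positive real axis, and $p\,r^{-1-p}$ on each half of the imaginary axis. Note that $|\cos(p\pi/2)|\ge p-1$.

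Let $\chi$ be a smooth radial cutoff with values in $[0,1]$, equal to $1$ on $[\varepsilon,a]$ and supported in $[\varepsilon/2,2a]$, with $|\chi'|\le C/r$ and $|\chi''|\le C/r^2$. Then $\Delta(\chi V)=\chi\Delta V+f$, where $|f|\le Cr^{-p-2}$ and $f$ is supported on the two transition annuli. Since $v$ is subharmonic,
$$\int v\,\Delta(\chi V)\ge0.$$
For smooth $v$ this is Green's formula, and in general it follows by decreasing mollification.

It remains to bound the contributions of the annuli. For $t\in\{\varepsilon,a\}$, the corresponding annulus lies in the disc $|z-z_0|\le3t$. On this disc $v$ has nonnegative mean and is at most $\Omega(t)$, so $\int|v|\le18\pi t^2\Omega(t)$ there. Hence $f$ contributes at most $C\Omega(t)t^{-p}$. The same upper bound holds for the parts of the three rays inside the annulus. Rearranging gives the claim. $\square$

**Theorem 3.3 (Conservation law for bias).** *Let $\mathbb E_0\delta^2<\infty$, and put $L=\log\big(e+\sqrt{\mathbb E_0\delta^2}/\tau\big)$ and $\varepsilon=\tau\sqrt L$. For $1<p<2$,*
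$$\int_\varepsilon^\infty\big(\rho_\delta(\kappa)-\psi(\kappa)\big)\frac{d\kappa}{\kappa^{1+p}}\le C_p\Big(\frac{L}{nN}\Big)^{1-p/2}\int_0^\infty\psi(\kappa)\frac{d\kappa}{\kappa^{1+p}}.\tag{3.1}$$

*Proof.* *Step 1: Continue the bias analytically.* Fix $\mu$ and set
$$G(z)=\tau^{-1}\big(\mathbb E_0[\delta\cosh(z\mu\cdot T)]-zZ(z)^N\big).$$
Averaging (2.2) over $\pm\mu$ shows that $\log|G(\kappa)|\le N(\psi(\kappa)-\rho_\delta(\kappa))$ for $\kappa>0$. Also $G(\tau)-G(-\tau)=-2Z(\tau)^N$, so $|G|\ge1$ at one of the points $\pm\tau$.

*Step 2: Bound its growth.* By Cauchy–Schwarz and Proposition 2.1(ii), with $x=\operatorname{Re}z$,
$$|G(z)|\le\big(e^L+|z|/\tau\big)Z(2x)^{N/2}\le\big(e^L+|z|/\tau\big)e^{\min(x^2/\tau^2,\,N|x|)}.\tag{3.2}$$
Thus $\Omega(\varepsilon)\le CL$, and $\Omega(a)=O(a)$ as $a\to\infty$. Moreover $v^+(iy)\le CL+\log(|y|/\varepsilon)$ for $|y|\ge\varepsilon$.

*Step 3: Apply the lemma.* Letting $a\to\infty$ in Lemma 3.2 bounds the left side of (3.1) by
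$$C_p\frac{L}{N\varepsilon^p}=C_p\Big(\frac L{nN}\Big)^{1-p/2}n^{1-p}.$$
Finally, $\psi(\kappa)\ge\kappa/4$ for $\kappa\ge n$, so $\int_0^\infty\psi(\kappa)\kappa^{-1-p}d\kappa\ge n^{1-p}/4$. $\square$

**Corollary 3.4 (The exponent cannot be dominated).** *Fix $n$, let $\mathbb E_0\delta_N^2\le e^{o(N)}$, and put $\rho(\kappa)=\liminf_N\big(-N^{-1}\log b_{\delta_N}(\kappa)\big)$. For $1<p<2$,*
$$\int_0^\infty\rho(\kappa)\,\kappa^{-1-p}d\kappa\le\int_0^\infty\psi(\kappa)\,\kappa^{-1-p}d\kappa.$$
*In particular, if $\rho\ge\psi$ everywhere, then $\rho=\psi$ almost everywhere.*

*Proof.* Here $L=o(N)$ and $\varepsilon\to0$. The bound (3.2) at $z=\kappa$ also applies to $b_{\delta_N}(\kappa)Z(\kappa)^N/\tau$. It gives $\psi-\rho_{\delta_N}\le C\min(\kappa^2,\kappa)$ for $\kappa\ge\varepsilon$ and large $N$. This majorant is integrable against $\kappa^{-1-p}$, so Fatou's lemma applies to (3.1). $\square$

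## 4. Least-biased estimators of concentration

The construction has three parts. We first invert (2.2) along a vertical line, which gives an exact formula for the bias. We then compare the resulting estimator with the pilot (2.6). Finally we truncate it and compute its risk.

Inverting an integral transform to find unbiased estimators is classical [24], and the kernel $\mathcal K$ is that of Meijer's transform [17]. Our observation is that the inversion still makes sense when no unbiased estimator exists, and that it then leaves only a small remainder.

Let $g$ be holomorphic on $\operatorname{Re}z>0$ and real on $(0,\infty)$. Suppose that, for some $a\ge0$, $g(z)=O(|z|^a)$ on each half-plane $\operatorname{Re}z\ge x>0$. Real powers and the logarithm are examples. For $r>0$ define
$$w_g(r)=\frac1{2\pi i}\int_{x-i\infty}^{x+i\infty}g(z)Z(z)^N\mathcal K(rz)\,dz,\qquad \hat g_*=\frac{w_g(R)}{w_1(R)},\tag{4.1}$$
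where $w_1$ corresponds to $g\equiv1$.

**Theorem 4.1 (Least-biased estimator of $g(\kappa)$).** *If $(N-1)(n-1)>2a+2$, then $\hat g_*$ is a well-defined integrable estimator and does not depend on $x>0$. For $0<x<\kappa$,*
$$\mathbb E_{\mu,\kappa}\hat g_*-g(\kappa)=\frac{Z(\kappa)^{-N}}{2\pi i}\int_{x-i\infty}^{x+i\infty}g(z)Z(z)^N\frac{2z}{z^2-\kappa^2}\,dz.\tag{4.2}$$
*Up to null sets, $\hat g_*$ is the only function of $T$ whose bias for $g(\kappa)$ is $O(Z(\kappa)^{-N})$ as $\kappa\to\infty$ for every $\mu$.*

*Proof.* Constants in this proof may depend on $n$, $N$ and $g$.

*Step 1: Convergence and support.* By Proposition 2.1(i) and the bound following (2.4), the integrand in (4.1) is $O(|y|^{a+k-Nk})$ at $z=x+iy$, locally uniformly in $x>0$. The exponent is less than $-1$. So $w_g$ is continuous and, by Cauchy's theorem, independent of $x$. It is real by conjugate symmetry. The same bounds give, for $x\ge1$,
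$$|w_g(r)|\le C(1+r)^k(n+x)^{a+k+1}e^{(N-r)x}.$$
Hence $w_g$ is bounded on $(0,N]$, and letting $x\to\infty$ shows that it vanishes for $r>N$.

*Step 2: Transform.* For $x>\kappa$, Fubini's theorem and (2.5) give
$$\int_0^Nw_g(r)Z(\kappa r)\,dr=\frac1{2\pi i}\int_{x-i\infty}^{x+i\infty}g(z)Z(z)^N\frac{2z}{z^2-\kappa^2}\,dz.\tag{4.3}$$
Moving the line to the left of $\kappa$ picks up the residue $g(\kappa)Z(\kappa)^N$.

*Step 3: Identify $w_1$.* For $g\equiv1$ the remaining integral can be moved to the imaginary axis, where it vanishes because the integrand is odd. Thus
$$\int_0^Nw_1(r)Z(\kappa r)\,dr=Z(\kappa)^N=\mathbb E_0Z(\kappa R).$$
Comparing Taylor coefficients, $w_1(r)\,dr$ has the same even moments as $R$. Both measures are carried by $[0,N]$, so $w_1$ is the density of $R$ under uniformity.

Each $r\in(0,N)$ is the resultant length of some non-collinear sample, and the gradient of $R$ does not vanish at such a sample. Therefore $w_1>0$ on $(0,N)$.

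*Step 4: Conclude.* Now $\mathbb E_0|\hat g_*|=\int_0^N|w_g|<\infty$, and (4.2) follows from (2.2) and (4.3). For $x=1$ and $\kappa\ge2$ we have $|2z/(z^2-\kappa^2)|\le2$, so the bias is $O(Z(\kappa)^{-N})$. Uniqueness follows from Theorem 3.1. $\square$

Write $\hat\kappa_*$ for the estimator with $g(z)=z$.

**Corollary 4.2 (Least-biased estimator of $\kappa$).** *Let $(N-1)(n-1)>4$. For all $\mu$ and all $\kappa>0$,*
$$\mathbb E_{\mu,\kappa}\hat\kappa_*-\kappa=\frac{e^{-N\psi(\kappa)}}{\pi}\int_{\mathbb R}Z(iy)^N\frac{y^2}{y^2+\kappa^2}\,dy,\qquad b_{\hat\kappa_*}(\kappa)\le3\tau e^{-N\psi(\kappa)}.\tag{4.4}$$
*Any estimator $\delta$ either satisfies $\mathbb E[\delta\mid T]=\hat\kappa_*$, and so has the same bias, or satisfies $b_\delta(\kappa)\ge e^{c\kappa}e^{-N\psi(\kappa)}$ for some $c>0$ along a sequence $\kappa\to\infty$.*

*Proof.* Move the line in (4.2) to the imaginary axis to obtain the formula. Since $Nk/2\ge1$, Proposition 2.1(i) and Bernoulli's inequality give $|Z(iy)|^N\le(1+Nky^2/(2n^2))^{-1}$. The integral of this bound is $\pi n\sqrt{2/(Nk)}\le3\pi\tau$. The dichotomy is Theorem 3.1. $\square$

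Formula (4.4) says nothing about variance, and $\hat\kappa_*$ can behave badly when $R$ is small. The next lemma shows that it is close to the pilot everywhere else.

**Lemma 4.3 (Uniform saddlepoint estimate).** *There is an absolute constant $\Lambda_0\ge128$ with the following properties.*

*(i) Almost surely on the event $NU\ge\Lambda_0$,*
$$|\hat\kappa_*-\tilde\kappa|\le\frac{C}{\sqrt{\Lambda(\tilde\kappa)\,NA'(\tilde\kappa)}}\le\frac{\tilde\kappa}2.$$

*(ii) If $N\ge4\Lambda_0$, then $\mathbb E_0|\hat\kappa_*|\le C\tau e^{2\Lambda_0n}$.*

*Proof.* Take $x>0$ with $\Lambda=\Lambda(x)\ge\Lambda_0$, and evaluate $A$ and $A'$ at $x$. Note that $N\ge\Lambda$. Put $\sigma=(NA')^{-1/2}$ and $\beta=\sigma/x$. Proposition 2.1(ii) gives
$$\beta^2\le\frac{16}{n\Lambda},\qquad \frac{\sigma^2}{(n+x)^2}\ge\frac1{2nN}.\tag{4.5}$$
For $r>0$ define
$$\Phi(v)=\frac{Z(x+i\sigma v)^N\,\mathcal K(r(x+i\sigma v))}{Z(x)^N\,\mathcal K(rx)}.$$
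When $R=r$, definition (4.1) reads
$$\hat\kappa_*=x+i\sigma\,\frac{\int v\Phi(v)\,dv}{\int\Phi(v)\,dv}.\tag{4.6}$$

*Step 1: Factorize.* Let $u=rx$. Let $S$ have density proportional to $e^{-s}s^{k-1}(s+2u)^{k-1}$ on $(0,\infty)$, and put $B=2u/(S+2u)\in(0,1)$. By (2.4), $\Phi=\Phi_1\Phi_2$, where $\Phi_1$ is the characteristic function of $\sigma(\mu\cdot T-NA)$ under $\mathrm{FvML}(\mu,x)$, and
$$\Phi_2(v)=e^{i(NA-r)\sigma v}(1+i\beta v)\,\mathbb E(1+i\beta vB)^{k-1}.$$

*Step 2: A majorant for every $r$.* We have $|\Phi_1|\le(1+v^2/(2nN))^{-Nk/2}$ and $|\Phi_2|\le(1+\beta^2v^2)^k$. By (4.5) and Bernoulli's inequality, $1+\beta^2v^2\le(1+v^2/(2nN))^{32N/\Lambda}$. Since $\Lambda\ge128$,
$$|\Phi(v)|\le\Big(1+\frac{v^2}{2nN}\Big)^{-nN/16}\le\Big(1+\frac{v^2}{64}\Big)^{-2}.\tag{4.7}$$

*Step 3: Proof of (ii).* For $g(z)=z$, (4.7) gives $|w_g(r)|\le C\sigma xZ(x)^N\mathcal K(rx)$. By (2.5) with $\kappa=0$, it follows that $\mathbb E_0|\hat\kappa_*|\le C\sigma Z(x)^N$. Choose $x$ with $\Lambda(x)=\Lambda_0$. Then $A\le1/2$, so $x\le2nA\le n$. Hence $\sigma\le4\tau$ and $N\psi(x)\le2n\Lambda_0$.

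*Step 4: The pilot is nearly a saddlepoint.* For (i), take $x=\tilde\kappa$ and $r=R$, so that $r^2=N^2A^2+N(1-A^2)$. By (2.3),
$$k^2+u^2=(NAx+k)^2+NA'x^2,\qquad u\ge NAx\ge n\Lambda/2\ge k.\tag{4.8}$$
Put $D=(NA-r)x+1+(k-1)B$. We claim that $\mathbb E|D|\le C\sqrt n$.

Multiply the density of $S$ by $s$, by $s^2$ and by $s(s+2u)$, and integrate the derivative of each product. This gives
$$\mathbb ES=k+(k-1)(1-\mathbb EB),$$
$$\operatorname{Var}S=\mathbb ES+(k-1)\operatorname{Cov}(S,1-B),$$
$$(\mathbb ES+u-k)^2=k^2+u^2-\operatorname{Var}S.$$
The variable $1-B$ is an increasing, $(2u)^{-1}$-Lipschitz function of $S$, and $|k-1|\le k\le u$. The first two identities therefore give $\mathbb ES\le2k$, $\operatorname{Var}S\le4k$ and $\operatorname{Var}D\le k$.

The first identity also gives $\mathbb ED=(NAx+k)-(\mathbb ES+u-k)$, a difference of two nonnegative numbers. By the third identity, (4.8) and the inequality $xA'\le2A$,
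$$|\mathbb ED|\le\frac{|NA'x^2-\operatorname{Var}S|}{NAx+k}\le4.$$
This proves the claim.

*Step 5: Gaussian approximation.* Let $|v|\le\Lambda^{1/4}$. Expanding the logarithms gives $\Phi_2=\mathbb E\exp\big(i\beta vD+O(n\beta^2v^2)\big)$, so
$$|\Phi_2(v)-1|\le C\Lambda^{-1/2}(|v|+v^2).$$
Esseen's lemma [20, Ch. V, Lemma 1] states that the characteristic function of a standardized sum of independent variables with Lyapunov ratio $\ell$ is within $16\ell|v|^3e^{-v^2/3}$ of $e^{-v^2/2}$ for $|v|\le1/(4\ell)$. It applies to $\Phi_1$ with $\ell\le C\Lambda^{-1/2}$, by Proposition 2.1(iii). Using (4.7) for $|v|>\Lambda^{1/4}$, we obtain
$$\int(1+|v|)\,\big|\Phi(v)-e^{-v^2/2}\big|\,dv\le C\Lambda^{-1/2}.$$
For $\Lambda_0$ large enough, (4.6) now gives $|\hat\kappa_*-x|\le C\sigma\Lambda^{-1/2}$. By (4.5), this is at most $x/2$. $\square$

Define the *truncated least-biased estimator*
$$\hat\kappa=\hat\kappa_*\,\mathbf 1\{NU\ge\Lambda_0\}.$$
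By Lemma 4.3, $0\le\hat\kappa\le2\tilde\kappa$.

**Theorem 4.4 (Efficiency with exponentially small bias).** *There is an absolute constant $C$ such that, for all $n\ge2$, $N$, $\mu$ and $\kappa$ with $\Lambda=NA(\kappa)^2\ge C$,*
$$|\mathbb E_{\mu,\kappa}\hat\kappa-\kappa|\le\sqrt{n/N}\,\exp\Big\{-\Big(1-\frac C{\sqrt\Lambda}\Big)N\psi(\kappa)\Big\},\tag{4.9}$$
$$\Big|NA'(\kappa)\,\mathbb E_{\mu,\kappa}(\hat\kappa-\kappa)^2-1\Big|\le\frac C{\sqrt\Lambda}.\tag{4.10}$$

The hypothesis holds as soon as $N$ and $\kappa\sqrt N/n$ exceed an absolute constant. It imposes no relation between $N$ and $n$.

*Proof.* Evaluate $A$ and $A'$ at $\kappa$, and put
$$s=\sqrt{A'/N},\qquad \sigma=s/A',\qquad \bar Y=\mu\cdot T/N-A,\qquad \hat a=A(\tilde\kappa).$$
Since $A'\le2/n\le1$, we have $s/A\le\Lambda^{-1/2}$ and $ns\le2\sigma$.

*Step 1: Bias.* On the event $NU<\Lambda_0$ we have $R\le\sqrt{2\Lambda_0N}$, and so $Z(\kappa R)\le e^{C\kappa\sqrt N}$. Combining (2.2), (4.4) and Lemma 4.3(ii) gives
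$$|\mathbb E_{\mu,\kappa}\hat\kappa-\kappa|\le\tau\exp\big(-N\psi(\kappa)+Cn+C\kappa\sqrt N\big).$$
By Proposition 2.1(ii), $N\psi(\kappa)\ge\kappa\sqrt{N\Lambda}/4\ge n\Lambda/8$. This proves (4.9).

*Step 2: Linearize $\hat a$.* With $\xi_i=X_i-A\mu$,
$$U=A^2+2A\bar Y+W,\qquad W=\binom N2^{-1}\sum_{i<j}\xi_i\cdot\xi_j.$$
Let $q\ge2$. Since $|\xi_2|^2=1-A^2-2A\,\mu\cdot\xi_2$, Proposition 2.1 gives $\big\||\xi_2|^2\big\|_q\le C_qn/(n+\kappa)$. Conditioning on $\xi_2$ and using Proposition 2.1(iii) then gives $\|\xi_1\cdot\xi_2\|_q\le C_q\sqrt{A'}$. Burkholder's inequality, applied once to $\bar Y$ and twice to $W$, yields
$$\|\bar Y\|_q\le C_qs,\qquad \|W\|_q\le C_q\sqrt{A'}/N=C_qAs\Lambda^{-1/2}.$$
For either sign of $U$,
$$\Big|\hat a-A-\frac{U-A^2}{2A}\Big|\le\frac{(U-A^2)^2}{2A^3}.$$
Therefore
$$\|\hat a-A-\bar Y\|_q\le C_qs\Lambda^{-1/2},\qquad \|\hat a-A\|_q\le C_qs.\tag{4.11}$$

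*Step 3: The upper tail of the pilot.* Let $Q=\max\{1,(n+\tilde\kappa)/(n+\kappa)\}$. We show that
$$\|Q\|_{12}\le17\qquad\text{for all }\kappa\ge0\text{ and }N\ge100.\tag{4.12}$$
For $\theta\ge0$, conditioning on $X_2$ and using the lower bound on $1-A$ gives
$$\mathbb Ee^{-\theta(1-X_1\cdot X_2)}\le e^{-\theta}\frac{Z(\kappa+\theta)}{Z(\kappa)}\le\Big(1+\frac\theta{n+\kappa}\Big)^{-n/4}.$$
Put $M=\lfloor N/2\rfloor$ and $V=(n+\kappa)M(1-U)$. Following Hoeffding [10], write $U$ as an average, over permutations of the sample, of means of $M$ independent terms. Jensen's inequality gives $\mathbb Ee^{-\theta V}\le(1+\theta)^{-nM/4}$. Integrating against $\theta^{11}$ shows that $\|V^{-1}\|_{12}\le(nM/4-12)^{-1}$.

If $U\ge0$, then $n/(n+\tilde\kappa)\ge1-\hat a\ge(1-U)/2$. If $U<0$, then $Q=1$. In both cases $Q\le1+2nM/V$, which proves (4.12).

*Step 4: Linearize the pilot.* For $x$ between $\kappa$ and $\tilde\kappa$ we have $A'(x)\ge A'/(8Q^2)$. Taylor's formula for $A^{-1}$, together with $|A''(x)|\le CA'(x)^{3/2}$, gives
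$$\Big|\tilde\kappa-\kappa-\frac{\hat a-A}{A'}\Big|\le CQ^3(A')^{-3/2}(\hat a-A)^2.$$
By Hölder's inequality, (4.11) and (4.12), the right side has $L^2$ norm at most $C\sigma/\sqrt N$. Hence $\|\tilde\kappa-\kappa-\bar Y/A'\|_2\le C\sigma\Lambda^{-1/2}$.

*Step 5: Compare with $\hat\kappa$.* On the event $\hat a\ge A/2$ we have $NU\ge\Lambda/4\ge\Lambda_0$, so Lemma 4.3(i) gives $|\hat\kappa-\tilde\kappa|\le CQ\sigma\Lambda^{-1/2}$.

The complement has probability at most $C(s/A)^4$, by (4.11). On it, $|\hat\kappa-\tilde\kappa|\le\tilde\kappa\le n\hat a/(1-\hat a)\le nA$. Its contribution to the $L^2$ norm is thus at most $Cns^2/A\le C\sigma\Lambda^{-1/2}$. Altogether,
$$\|\hat\kappa-\kappa-\bar Y/A'\|_2\le C\sigma\Lambda^{-1/2}.$$
Since $\|\bar Y/A'\|_2=\sigma=(NA')^{-1/2}$, this proves (4.10). $\square$

**Corollary 4.5 (The conservation law is attained).** *Fix $1<p<2$, and let $\varepsilon$ be as in Theorem 3.3 for $\delta=\hat\kappa$. As $N\to\infty$, uniformly in $n\ge2$,*
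$$\int_\varepsilon^\infty\rho_{\hat\kappa}(\kappa)\,\kappa^{-1-p}d\kappa=(1+o(1))\int_0^\infty\psi(\kappa)\,\kappa^{-1-p}d\kappa.$$

*Proof.* By (4.12), $\|\hat\kappa\|_2\le34(n+\kappa)$ for all $\kappa\ge0$. So $L\le C\log(nN)$, and Theorem 3.3 gives the upper bound.

Put $\kappa_1=nN^{-1/4}$, which exceeds $\varepsilon$ for large $N$. For $\kappa\ge\kappa_1$ we have $\Lambda\ge\sqrt N/4$, so $\rho_{\hat\kappa}\ge(1-CN^{-1/4})\psi$ by (4.9). For $\kappa\le\kappa_1$, the moment bound gives $\rho_{\hat\kappa}\ge-CN^{-1}\log(nN)$.

Both $\int_0^{\kappa_1}\psi(\kappa)\kappa^{-1-p}d\kappa$ and $\tau^{-p}N^{-1}\log(nN)$ are $o(n^{1-p})$, uniformly in $n$. The full integral of $\psi$ is at least $n^{1-p}/4$, so the lower bound follows. $\square$

### 4.1. Computation

After $R$ has been formed in $O(Nn)$ operations, (4.1) is a ratio of two one-dimensional integrals. By the proof of Lemma 4.3, the line $\operatorname{Re}z=\tilde\kappa$ makes the integrand close to a Gaussian when $NU$ is large.

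For $n=3$ we have $Z(z)=\sinh z/z$ and $\mathcal K(u)=2ue^{-u}$. Expanding $\sinh^Nz$ gives, for $N\ge4$,
$$\hat\kappa_*=(N-2)\,\frac{\sum_j(-1)^j\binom Nj(N-R-2j)_+^{N-3}}{\sum_j(-1)^j\binom Nj(N-R-2j)_+^{N-2}}.$$
When $R>N-2$ this is McFadden's estimator $(N-2)/(N-R)$, so $\hat\kappa_*$ extends that rule to all samples.

To give a sense of scale, we evaluate the bound (4.4) at two settings used in [11]. For $n=2$, $\kappa=1$, $N=100$, the bias of $\hat\kappa_*$ is below $3\times10^{-11}$. For $n=2$, $\kappa=10$, $N=10$, it is below $5\times10^{-35}$.

## 5. Matrix concentration

We now fix $n$ and consider models whose concentration is a matrix. Let $\mathcal V$ be the space of real symmetric $n\times n$ matrices, or its traceless subspace, with $\langle H,X\rangle=\operatorname{tr}HX$. Let $\mathcal D\subset\mathcal V$ consist of the diagonal matrices. For a measure $\nu$ on $\mathcal V$ that is invariant under orthogonal conjugation, put
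$$\mathcal Z(H)=e^{\Psi(H)}=\int e^{\langle H,X\rangle}\nu(dX),\qquad P_H(dX)=e^{\langle H,X\rangle-\Psi(H)}\nu(dX).$$
We assume that $\Theta=\{\mathcal Z<\infty\}$ is open and nonempty, and that for some $c>0$ and every compact $K\subset\Theta$,
$$\sup_{H\in K,\;Y\in\mathcal V}(1+|Y|)^c\,|\mathcal Z(H+iY)|<\infty.\tag{5.1}$$
As before, $T$ is the sum of $N$ independent observations. Two examples are of interest.

- *The centered Gaussian family.* Here $X=xx^\top$ and $-2H$ is the precision matrix. Condition (5.1) holds because $\mathcal Z(H)\propto\det(-H)^{-1/2}$.
- *The Bingham family.* Here $X=xx^\top-\mathrm{Id}/n$ with $x\in\mathbb S^{n-1}$. Condition (5.1) is the power decay of Fourier transforms of smooth measures on a compact connected analytic submanifold that lies in no hyperplane [23, Ch. VIII, §3.2]. This family contains the Watson distributions. For $n=4$ it is equivalent to the matrix Fisher model on $SO(3)$ used for poses [21].

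Fix $j$, and let $g(H)$ be the $j$th largest eigenvalue either of $H$ or of the mean $\nabla\Psi(H)$. Let $\Sigma$ be the set of $\xi\in\Theta\cap\mathcal D$ whose $j$th largest entry is repeated. If $x$ is a diagonal form of $H$, define
$$\mathcal I(H)=\inf_{\xi\in\Sigma}\mathrm{KL}(P_\xi\,\|\,P_x).$$

**Theorem 5.1 (Exponentially small bias for eigenvalues).** *Under these assumptions the following hold.*

*(i) There are estimators with $|\delta_N|\le e^{o(N)}$ such that, for every $H\in\Theta$,*
$$|\mathbb E_H\delta_N-g(H)|\le e^{-N\mathcal I(H)+o(N)}.$$
*If the $j$th eigenvalue of $H$ is simple, then $\mathcal I(H)>0$, and $N\,\mathbb E_H(\delta_N-g(H))^2$ tends to the Cramér–Rao value $\langle\nabla g,(\nabla^2\Psi)^{-1}\nabla g\rangle$.*

*(ii) Suppose the $j$th largest entry of $\xi\in\Sigma$ has multiplicity two, and let $\gamma>0$. No sequence of estimators with $\mathbb E_H|\delta_N|\le e^{o(N)}$ uniformly near $\xi$ has bias at most $e^{-(1+\gamma)N\mathcal I(H)+o(N)}$ at every $H$ in a neighborhood of $\xi$.*

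We first solve the problem with known eigenvectors and then lift the solution through the eigenvalue map. Lifts of this kind are familiar from Paley–Wiener theory for invariant functions [19].

*Proof.* Constants may depend on the model and on the compact sets and orders of differentiation in use, but not on $N$, which is large.

*Step 1: A tail bound.* This step applies both on $\mathcal V$ and on $\mathcal D$. In the second case the observation is the diagonal of $X$ and the parameter set is $\Theta\cap\mathcal D$.

Let $\Psi^*$ be the Legendre transform of $\Psi$, and put $J_H(t)=\Psi^*(t)-\langle H,t\rangle+\Psi(H)$. Then $J_H(\nabla\Psi(\xi))=\mathrm{KL}(P_\xi\|P_H)$. The map $\nabla\Psi$ is a diffeomorphism onto the interior of the convex support [2, Ch. 9]. By (5.1) no hyperplane carries mass, so $J_H=\infty$ off that interior. The sublevel sets of $J_H$ therefore lie in compact subsets of it, locally uniformly in $H$. In particular, $\mathcal I(H)>0$ when the $j$th eigenvalue is simple.

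Call a sequence $F=F_N$ of holomorphic functions on the tube over the parameter set *tame* if, for every $m$ and locally uniformly in $H$,
$$|F(H+iY)|\le N^Ce^{N\Psi(H)}(1+|Y|)^{-m}.$$
The inverse Laplace transform $f$ of a tame sequence satisfies $|\partial^\alpha f(t)|\le N^Ce^{N\Psi(\xi)-\langle\xi,t\rangle}$, locally uniformly in $\xi$.

Fix $L_0$, and let $\tilde J$ be the supremum of the tangent planes to $J_H$ at points of $\{J_H\le L_0+1\}$. Optimizing over $\xi$ gives
$$|\partial^\alpha f(t)|e^{\langle H,t\rangle}\le N^Ce^{N\Psi(H)-N\tilde J(t/N)}.$$
The function $\tilde J$ is Lipschitz, grows linearly, and is at least $\min(J_H,L_0+1)$. Let $E_L$ be the set of points within distance $1$ of $\{t:J_H(t/N)\ge L\}$. Then, uniformly for $0\le L\le L_0$ and locally uniformly in $H$,
$$\int_{E_L}|\partial^\alpha f(t)|e^{\langle H,t\rangle}dt\le N^Ce^{N(\Psi(H)-L)}.\tag{5.2}$$

*Step 2: Known eigenvectors.* For diagonal $x$, invariance under sign changes shows that $\nabla\Psi(x)$ is diagonal. Strict convexity and invariance under transpositions show that its entries have the same order and the same ties as those of $x$.

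According to the choice of $g$, let $g_a(z)$ be the $a$th diagonal entry of $z$ or of $\nabla\mathcal Z(z)/\mathcal Z(z)$. By (5.1), $g_a\mathcal Z^N$ is tame on $\mathcal D$. Let $f_a$ be its inverse Laplace transform.

Let $\mathcal C_a\subset\mathcal D$ be the closed cone on which the $a$th entry equals the $j$th largest. Let $\chi_a$ be its indicator, convolved with a smooth radial probability density supported in the unit ball. Then $\sum_a\chi_a=1$. Define
$$F(z)=\int_{\mathcal D}\sum_a\chi_a(t)f_a(t)\,e^{\langle z,t\rangle}dt.$$
This function is symmetric in the entries of $z$. It is tame, by (5.2) with $L=0$ and integration by parts.

Let $z=x+iy$ with $x\in\mathcal C_a$. Then $F-g_a\mathcal Z^N$ is the Laplace transform of $\sum_{b\ne a}\chi_b(f_b-f_a)$. If $t\in\mathcal C_b$ with $b\ne a$, the segment from $\nabla\Psi(x)$ to $t$ contains a point $t'$ whose $j$th largest entry is repeated. By convexity, $J_x(t)\ge J_x(t')\ge\mathcal I(x)$. So (5.2) and integration by parts give
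$$|F(z)-g_a(z)\mathcal Z(z)^N|\le N^Ce^{N\varphi(x)}(1+|y|)^{-m},\qquad \varphi=\Psi-\mathcal I.\tag{5.3}$$
On $\Theta\cap\mathcal D$, the function $\varphi$ is the supremum of the tangent planes to $\Psi$ at points of $\Sigma$. It is therefore convex and symmetric.

*Step 3: Unknown eigenvectors.* For $M=H+iY$ with $H\in\Theta$, let $z(M)$ be the diagonal matrix of eigenvalues of $M$. By Ky Fan's inequality [4, Prop. III.5.3], $\operatorname{Re}z(M)$ lies in the convex hull of the diagonal forms of $H$. Consequently
$$\Psi(\operatorname{Re}z)\le\Psi(H),\qquad \varphi(\operatorname{Re}z)\le\varphi(H),\qquad |\operatorname{Im}z|^2\ge|Y|^2-|H|^2,\tag{5.4}$$
where the last inequality comes from computing $\operatorname{Re}\operatorname{tr}M^2$ in two ways.

Put $\tilde F(M)=F(z(M))$. This function is continuous, and it is holomorphic where the eigenvalues are distinct. By Riemann's extension theorem it is holomorphic on the whole tube, and by (5.4) it is tame on $\mathcal V$. The same argument and the identity theorem give $\mathcal Z(M)=\mathcal Z(z(M))$.

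*Step 4: The estimator and its bias.* Let $\tilde f$ and $f_0$ be the inverse Laplace transforms on $\mathcal V$ of $\tilde F$ and $\mathcal Z^N$. Both are real, and $f_0$ is the density of $\nu^{*N}$. Fix a compact $K\subset\Theta$ and $L_0>\max_K\mathcal I$. Put $\mathcal M=\bigcup_{H\in K}\{J_H\le L_0\}$ and
$$\delta_N=\frac{\tilde f(T)}{f_0(T)}\,\mathbf 1\{T/N\in\mathcal M\}.$$
For $t/N=\nabla\Psi(\Xi)\in\mathcal M$, the local limit theorem, which applies by (5.1), shows that $f_0(t)e^{\langle\Xi,t\rangle-N\Psi(\Xi)}$ is uniformly of order $N^{-\dim\mathcal V/2}$. Hence $|\delta_N|\le N^C$.

For $H\in K$, (5.2) shows that $\mathbb E_H\delta_N$ is within $N^Ce^{-NL_0}$ of $\tilde F(H)/\mathcal Z(H)^N$. By (5.3), the latter is within $N^Ce^{-N\mathcal I(H)}$ of $g(H)$.

*Step 5: Efficiency.* Let the $j$th eigenvalue of $H\in K$ be simple, and let $t/N=\nabla\Psi(\Xi)$ with $\Xi$ near $H$. Compute $\tilde f(t)$ and $f_0(t)$ by integrating over $M=\Xi+iY$.

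For $|Y|\le y_0$, with $y_0$ small, the eigenvalue $z_a(M)$ that continues the $j$th eigenvalue of $\Xi$ has the $j$th largest real part. Since $g_a$ is symmetric in the other entries, $g_a(z(M))$ is the holomorphic extension of $g$. By (5.3) and (5.4), replacing $\tilde F$ by $g\mathcal Z^N$ in this region causes an error that is exponentially small relative to $e^{N\Psi(\Xi)}$.

The region $|Y|>y_0$ also makes an exponentially small contribution. This follows from (5.3), (5.4) and (5.1), since $|\mathcal Z(M)|/\mathcal Z(\Xi)$ is bounded away from $1$ there.

Let $\phi$ be the characteristic function of $X-\mathbb E_\Xi X$ under $P_\Xi$. Up to an exponentially small error,
$$\frac{\tilde f(t)}{f_0(t)}=\frac{\int_{|Y|\le y_0}g(\Xi+iY)\phi(Y)^NdY}{\int_{|Y|\le y_0}\phi(Y)^NdY}=g(\Xi)+o(N^{-1/2}).$$
For the last equality, rescale $Y$ by $\sqrt N$. Then $\phi^N$ converges, with a Gaussian majorant, to an even Gaussian function, against which the linear term of $g$ integrates to zero.

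So $\delta_N$ is within $o(N^{-1/2})$ of the MLE of $g(H)$, outside an event of exponentially small probability on which $|\delta_N|\le N^C$. The delta method gives the stated risk, locally uniformly among $H\in K$ with simple $j$th eigenvalue. Letting $K$ exhaust $\Theta$ slowly enough with $N$ proves (i).

*Step 6: Sharpness.* Let $\xi_a=\xi_b$ be the double entry. Put $E=e_ae_a^\top-e_be_b^\top$, $H_s=\xi+sE$, and
$$\psi_1(s)=\Psi(H_s)-\Psi(\xi)=\mathrm{KL}(P_\xi\|P_{H_s}).$$
This function is even and of exact order $s^2$. For small $s$, only points $\xi'\in\Sigma$ near $\xi$ matter in the definition of $\mathcal I(H_s)$. They satisfy $\xi'_a=\xi'_b$, so $\mathrm{KL}(P_{\xi'}\|P_{H_s})=\mathrm{KL}(P_{\xi'}\|P_\xi)+\psi_1(s)$. Thus $\mathcal I(H_s)=\psi_1(s)$.

For small $s\ge0$ we have $g(H_{\pm s})=h(s)$, where $h(s)$ is one of the analytic functions $g_a(H_s)$ and $g_b(H_s)$. The derivative $h'(0)$ is $\pm1$ or $\pm\frac12\operatorname{Var}_\xi\langle E,X\rangle$, so it is nonzero. Define
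$$G(z)=N\big(\mathbb E_\xi[\delta_N\cosh(z\langle E,T\rangle)]-h(z)e^{N\psi_1(z)}\big).$$
The odd part of $G$ shows that $|G|\ge1$ at one of the points $\pm N^{-1/2}$. On a small fixed disc $|z|\le4s_0$ we have $\log|G|\le L+N\psi_1(\operatorname{Re}z)$, with $1\le L=o(N)$. Lemma 3.2 with $\varepsilon=\sqrt{L/N}$ gives
$$\int_\varepsilon^{s_0}N^{-1}\log|G(s)|\,s^{-1-p}ds\ge-C,\qquad\text{uniformly in }p\in[3/2,2).$$

On $[\varepsilon,s_0]$ we have $N^{-1}\log|G(s)|\le Cs^2$. The bias bound in (ii) would make its limit superior at most $-\gamma\psi_1(s)$. Fatou's lemma would then give $\gamma\int_0^{s_0}\psi_1(s)s^{-1-p}ds\le C$, which fails as $p\uparrow2$. $\square$

For the largest eigenvalue of a Gaussian covariance matrix, the infimum defining $\mathcal I$ is attained by replacing $\lambda_1$ and $\lambda_2$ with their harmonic mean. This gives $\mathcal I=\log\frac{\lambda_1+\lambda_2}{2\sqrt{\lambda_1\lambda_2}}$, which proves (1.1).

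## 6. Conclusion

Although the FvML concentration has no unbiased estimator, it has a canonical least-biased one whenever $(N-1)(n-1)>4$. Its bias is at most $3\sqrt{n/N}\,e^{-N\psi(\kappa)}$. Among estimators with subexponential second moment under uniformity, the exponent $\psi$ is optimal on a weighted average over $\kappa$. When $NA_n(\kappa)^2$ is large, this exponent is compatible with Cramér–Rao efficiency in every dimension. In that regime, bias is therefore no reason to abandon $\kappa$ as the parameter.

Three questions remain open. First, Theorem 4.4 requires $\kappa$ to be large compared with $n/\sqrt N$, whereas non-uniformity becomes detectable at $\kappa\asymp n^{3/4}/\sqrt N$ [6]. What is the best bias exponent of an efficient estimator between these scales? Second, we have shown that the matrix exponent is sharp only near a repeated eigenvalue. When does it obey a global conservation law? Third, the estimators of Section 5 are defined by multiple integrals in fixed dimension. Do they have versions that are cheap to compute and remain efficient as the dimension grows?
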